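# Server-First Incentive Design for Federated Learning under Monopoly Network Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users in federated learning pay a network operator to upload their updates, so the operator can capture part of the server's rewards. Ding, Gao, and Huang modeled this interaction with an operator that sets prices before the server's contract or simultaneously with it. This paper studies the remaining order, in which the server commits first, and finds the exact worst-case cost of facing an operator with no price cap. We consider a continuum of users with a known distribution of private costs, let the contract limit total enrollment, and break ties in the server's favor. For every finite type distribution, background traffic, and congestion level, the server's cost is at most $\rho_1\approx1.134$ times its cost under marginal-cost network prices. It is at most $\rho_2\approx1.331$ times its cost under such prices with observable types. With the same budget, the server is guaranteed about 74.7% and 50.9% of the data in these two benchmarks, respectively. All four constants are explicit and best possible. Without the enrollment limit, both cost ratios are unbounded.

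## I. Introduction

### A. Background and Motivations

A federated learning server buys training effort from users, and each participant must buy an upload from a network operator. Ding, Gao, and Huang [1] (see also [2]) introduced a model of these three parties. The server screens users with a menu of data sizes and rewards. The operator prices congested time slots under a regulatory cap. In the *vertical* structure of [1] the operator moves first, and in the *horizontal* structure the two move together.

However, a reward program may be announced before network tariffs are revised. This order looks dangerous for the server. Once rewards are fixed, the operator can raise its prices to take the information rents of the cheap users, and the expensive users then drop out.

The server has a defense that is specific to this model. An upload costs the same however much data a user trains on, while the differences between users' payoffs depend on their data sizes. The menu therefore controls the shape of the operator's demand curve. This leads to three questions.

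**Key Question 1:** *Which contract should the server offer if the operator sets prices afterwards?*

**Key Question 2:** *How much can an unregulated operator then cost the server, compared with marginal-cost pricing?*

**Key Question 3:** *Which features of the contract does such a guarantee need?*

### B. Contributions

Our results concern a continuum of users, a known finite type distribution, contracts with an enrollment limit, and ties broken in the server's favor.

- *Solution of the server-first game.* The operator responds optimally by adding a uniform markup to marginal-cost prices. An optimal contract exists, and for each enrollment level the server's problem is convex (Theorem 1).
- *Exact trade-off between data and budget.* For every budget multiplier $\lambda\ge1$, we find the largest share of each benchmark's data that the server can always collect (Theorem 2).
- *Exact cost ratios.* The constants in Table I hold for every network and are tight on every fixed network (Theorems 2 and 3).
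- *Role of the contract format.* Without an enrollment limit, the cost ratios are unbounded. With a linear value of data and no congestion or network costs, a menu retains a tight $1/e$ of the server's benchmark surplus, while a single item retains no constant share (Propositions 1 and 2).

**Table I. Worst-case guarantees (rounded values of the formulas in Section IV)**

| Benchmark | Data share at equal budget | Cost ratio |
|---|---|---|
| 1. Marginal-cost prices, private types | 0.747 | 1.134 |
| 2. Marginal-cost prices, observable types | 0.509 | 1.331 |

### C. Related Work

The closest work is [1], whose payoff functions we adopt. It does not consider a leading server or worst-case ratios, and we know of no later analysis of these questions.

The operator's markup is a form of double marginalization [3]. In neighboring models, constant loss bounds need assumptions on the distribution. Babaioff, Blumrosen, and Nisan [4] show that two sellers of complements who post prices simultaneously can lose an unbounded factor even at their best equilibrium. Bai et al. [5] study a principal who reaches workers only through an intermediary. Their loss is unbounded in general, logarithmic in the value range for regular distributions, and constant under a monotone hazard rate. Aggarwal et al. [6] also obtain constant guarantees against intermediaries under distributional assumptions. Our server contracts with users directly, which permits exact constants with no regularity assumption.

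Benchmark 2 is the analogue of the benchmark in budget-feasible procurement [7]. With no operator, Anari, Goel, and Nikzad [8] prove that the optimal large-market ratio is $1-1/e\approx0.632$. Our constant $0.509$ is the corresponding ratio when a monopolist charges the sellers for access. Unlike their mechanism, our contract uses the type distribution.

The idea of shaping demand to restrain a monopolist appears in Roesler and Szentes [9] and Condorelli and Szentes [10], where the constant $1/e$ also arises. Here the demand curve must be generated by an incentive-compatible menu and paid for with rewards. Lucier and Saxena [11] use commitment to a lottery to secure a constant revenue share against a seller of substitutes, again under distributional assumptions. Lemma 1 below is standard screening theory [12], and the marginal-cost prices are classical [13].

Section II gives the model, and Section III solves the game. Section IV proves the tight bounds, Section V examines the contract format, and Section VI concludes.

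## II. System Model

Besides the order of moves, we change the model of [1] in three ways. Users form a continuum, prices have no cap, and the contract may limit enrollment.

### A. User Types and Strategies

There are $J$ user types with marginal data costs $0\le\theta_1<\dots<\theta_J$ and masses $I_j>0$. The masses are public, and each user's type is private. Let $N_j=I_1+\dots+I_j$, $N_0=0$, and $I=N_J$. Write $\theta(q)=\theta_j$ for $q\in(N_{j-1},N_j]$. We normalize the maximum data size to one.

A *contract* consists of a finite nonempty menu of items $(d,r)\in[0,1]\times[0,\infty)$ and an enrollment limit $N\in(0,I]$. An item pays reward $r$ for training on data of size $d$.

The operator sets a price $p_t\ge0$ for each of finitely many time slots. Slot $t$ carries background traffic $h_t\ge0$ and a mass $n_t$ of participants.

### B. Payoffs and Profits

Fix $\beta,\gamma\ge0$ and $\xi>0$. We call $(\beta,\gamma,(h_t))$ the *network*. A type-$j$ user who chooses item $(d,r)$ and slot $t$ obtains
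$$r-\theta_jd-p_t-\beta(n_t+h_t)^2,$$
and a non-participant obtains zero. The operator's profit is
$$\sum_t n_tp_t-\gamma\sum_t(n_t+h_t)^2 .$$
If the total data size is $B$ and the total reward is $P$, the server's cost is $B^{-1/2}+\xi P$.

### C. Game and Interaction Structure

The server announces its contract in Stage I, the operator sets prices in Stage II, and users decide in Stage III. Let $u(\theta)$ be the maximum of $r-\theta d$ over the menu.

**Definition 1 (User Equilibrium).** The participants are the cheapest $n=\sum_tn_t\le N$ users. Each chooses a best item and a slot that attains the least network cost $c=\min_t\{p_t+\beta(n_t+h_t)^2\}$. Participants have $u(\theta)\ge c$. If $n<N$, non-participants have $u(\theta)\le c$.

An *optimal response* is a price vector and a user equilibrium that together maximize the operator's profit. Lemma 2 shows that such a response excludes no user with a positive payoff, so the priority given to cheap users only breaks ties.

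A pair $(B,P)$ is *attainable* if some contract and some optimal response produce it. The server's equilibrium cost $W^*$ is its least cost over attainable pairs.

### D. Benchmarks

The congestion and network cost caused by load $x$ in slot $t$, and the least total cost of serving mass $n$, are
$$K_t(x)=\beta x(x+h_t)^2+\gamma\big[(x+h_t)^2-h_t^2\big],\qquad K(n)=\min_{n_t\ge0,\ \sum_t n_t=n}\ \sum_tK_t(n_t). \tag{1}$$
The function $K$ is convex, nondecreasing, and differentiable, with $K(0)=0$. Write $\kappa=K'$. A minimizer in (1) satisfies $K_t'(n_t)\ge\kappa(n)$, with equality when $n_t>0$. Under the *marginal-cost prices*
$$p_t^0(n)=2(\beta n_t+\gamma)(n_t+h_t), \tag{2}$$
a user's network cost in slot $t$ equals $K_t'(n_t)$. These prices therefore support the minimizing loads with $c=\kappa(n)$.

- **Benchmark 1.** The operator must charge (2) when participation is $n$.
- **Benchmark 2.** In addition, the server observes types and makes individual offers.

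Let $W_i$ be the server's optimal cost in Benchmark $i$. Asking the cheapest $n$ users for one unit each gives
$$(B,P)=\big(n,\ n\kappa(n)+C_i(n)\big),\qquad C_1(n)=n\theta(n),\quad C_2(n)=\int_0^n\theta(q)\,dq. \tag{3}$$
In Benchmark 2 this is the cheapest way to obtain $B=n$, since at least mass $n$ must participate.

## III. Incentive Mechanism and Network Pricing in the Server-First Game

We proceed by backward induction.

### A. Users' Choices in Stage III

For participation $n>0$, let $k$ be the marginal type, so that $\theta_k=\theta(n)$, and let $q_j=\min\{N_j,n\}$. Define
$$\mathcal M(n)=\Big\{\mu\in\mathbb R_{\ge0}^J:\ \sum_j\mu_j\le1,\ \mu_j=0\text{ for }j>k\Big\},\qquad V_\mu(\theta)=\sum_j\mu_j(\theta_j-\theta)^+ .$$
Here $\mu_j$ is the drop in data size after type $j$, and $V_\mu$ is the information rent.

**Lemma 1.** *For every user equilibrium with participation $n>0$ and network cost $c$, some $\mu\in\mathcal M(n)$ satisfies*
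$$B=\sum_j\mu_jq_j,\qquad P\ge nc+\sum_j\mu_j\theta_jq_j,\qquad u(\theta_j)\ge c+V_\mu(\theta_j)\quad(j\le k). \tag{4}$$
*Conversely, for $c\ge0$ and $\mu\in\mathcal M(n)$, the menu*
$$d_j=\sum_{l\ge j}\mu_l,\qquad r_j=c+\sum_{l\ge j}\mu_l\theta_l\qquad(j\le k) \tag{5}$$
*is incentive compatible and gives equality in (4) when the cheapest $n$ users take their own items.*

*Proof.* Let $d_j$ be the average data size of type-$j$ participants, with $d_{k+1}=0$. For $j<k$, optimality of users' choices gives
$$(\theta_{j+1}-\theta_j)d_{j+1}\le u(\theta_j)-u(\theta_{j+1})\le(\theta_{j+1}-\theta_j)d_j .$$
Hence $\mu_j=d_j-d_{j+1}$ defines an element of $\mathcal M(n)$. Summing the left inequalities and using $u(\theta_k)\ge c$ proves the bound on $u$. The average reward of type $j$ is then $u(\theta_j)+\theta_jd_j\ge c+\sum_{l\ge j}\mu_l\theta_l$. Summing over participants gives the other two relations.

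Under (5), a user with cost $\theta$ obtains $c+\sum_{l\ge j}\mu_l(\theta_l-\theta)$ from item $j$ before network costs. This is largest at his own item. ∎

### B. Network Operator's Optimal Pricing in Stage II

**Lemma 2.** *The participation levels of optimal responses are exactly the maximizers on $[0,N]$ of*
$$\pi(q)=q\,u(\theta(q))-K(q),\qquad\pi(0)=0. \tag{6}$$
*An optimal response with $n>0$ has $c=u(\theta(n))$ and loads that attain $K(n)$. It can be implemented by $p_t=p_t^0(n)+u(\theta(n))-\kappa(n)$.*

*Proof.* In a user equilibrium, the operator's profit plus the constant $\gamma\sum_th_t^2$ equals $nc-\sum_tK_t(n_t)$. This is at most $\pi(n)$. For $n>0$, equality holds exactly when $c=u(\theta(n))$ and the loads attain $K(n)$.

The function $\pi$ is upper semicontinuous, so it has a maximizer $n$. If $n=0$, sufficiently high prices implement it. If $n>0$, then $\theta(\cdot)$ is constant just to the left of $n$, so the left derivative of $\pi$ gives $u(\theta(n))\ge\kappa(n)$. The stated prices are thus nonnegative, and they support the minimizing loads with $c=u(\theta(n))$. ∎

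### C. Server's Optimal Contract in Stage I

**Problem 1 (Server's Contract Design).** Minimize
$$\Big(\sum_j\mu_jq_j\Big)^{-1/2}+\xi\Big(nc+\sum_j\mu_j\theta_jq_j\Big)$$
over $n\in(0,I]$, $c\ge0$, and $\mu\in\mathcal M(n)$, subject to
$$q\big(c+V_\mu(\theta(q))\big)-K(q)\le nc-K(n)\qquad\text{for all }q\in(0,n]. \tag{7}$$

For fixed $n$, this is a convex problem in $(c,\mu)$.

**Theorem 1.** *For each feasible $(n,c,\mu)$, the menu (5) with limit $N=n$ attains the pair $(B,P)$ given by equality in (4). Conversely, every attainable pair with $B>0$ satisfies (4) for some feasible triple. Problem 1 has an optimal solution, and its value is $W^*$.*

*Proof.* Under (5), constraint (7) and its limit as $q\to0$ say that $n$ maximizes $\pi$ on $[0,n]$. Lemma 2 gives the first claim. For the converse, take $\mu$ from Lemma 1. The left side of (7) is at most $\pi(q)\le\pi(n)=nc-K(n)$.

The triple $n=N_1$, $c=\kappa(n)$, $\mu=(1,0,\dots,0)$ is feasible and has finite cost. Along a minimizing sequence, $n\ge B$ is bounded away from zero and $c$ is bounded, so a subsequence converges. The limit satisfies (7) for $q<n$, and also for $q=n$ by left continuity. The constraint at $q=n$ forces $V_\mu(\theta(n))=0$, so $\mu\in\mathcal M(n)$. Since the objective is continuous, the limit is optimal. ∎

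The next lemma removes the network from the constraints. Consider $\mu\in\mathcal M(n)$ and $\Pi\ge0$ with
$$V_\mu(\theta_j)\le\Pi\Big(\frac1{q_j}-\frac1n\Big)\qquad\text{for all }j. \tag{8}$$

**Lemma 3.** *If (8) holds, then $(n,\kappa(n)+\Pi/n,\mu)$ is feasible. If $(n,c,\mu)$ is feasible, then (8) holds with $\Pi=nc$.*

*Proof.* Suppose (8) holds, and let $q\le n$ have $\theta(q)=\theta_j$. Since $q\le q_j$, we get $q(\Pi/n+V_\mu(\theta_j))\le\Pi$. Convexity gives $q\kappa(n)-K(q)\le n\kappa(n)-K(n)$. Adding the two inequalities yields (7).

For the second claim, put $q=q_j$ in (7) for $j<k$ and use $K(q_j)\le K(n)$. For $j\ge k$, both sides of (8) vanish. ∎

The quantity $\Pi$ is the markup revenue that the server concedes so that the operator does not gain by excluding users.

For example, let $K=0$ and take two types of mass $1/2$ with costs $0$ and $1$. In Benchmark 1 the item $(1,1)$ gives $B=P=1$. A monopolist answers this item with price $1$ and halves the data. Adding the item $(1/2,1)$ makes price $1/2$ equally profitable, so $B=3/4$ and $P=1$ become attainable. We next show that no instance is much worse.

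## IV. Comparison with the Benchmarks

For $m\in(0,1)$, write $L=\ln(1/m)$ and define
$$\psi_1(m)=1-e^{-L^2/(1+L)},\qquad\psi_2(m)=1-m+\frac{m(2-m)}{1-m}\ln\big(m(2-m)\big), \tag{9}$$
$$g_i(\lambda)=\min_{0<m<1}\{m+\lambda\psi_i(m)\}\qquad(\lambda\ge1). \tag{10}$$
Each $\psi_i$ is positive, tends to $1$ as $m\to0$, and is $O((1-m)^2)$ as $m\to1$. Hence the minimum is attained and lies in $(0,1)$. Since $g_i$ is continuous and nondecreasing, there is a unique $\rho_i>1$ with
$$g_i(\rho_i)=\rho_i^{-2}.$$
Numerically, $g_1(1)\approx0.7470$, $g_2(1)\approx0.5092$, $\rho_1\approx1.1342$, and $\rho_2\approx1.3314$.

We first solve two extremal problems for convex functions. Linear programming duality then turns them into guarantees for the server.

### A. Two Extremal Inequalities

**Definition 2 (Certificate).** Let $R(x)=m+\sum_l\nu_l(x-x_l)^+$ be a finite sum with $0<m<1$ and $\nu_l,x_l\ge0$. The function $F(x)=R(x)/(1-x)$ increases strictly from $m$ to infinity on $[0,1)$. Let $\bar x$ solve $F(\bar x)=1$. We call $R$ a *certificate* if
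$$\sum_{x_l<\bar x}\nu_l\Big(\frac1{F(x_l)}-1\Big)\le1. \tag{11}$$

**Lemma 4.** *Every certificate has $\bar x\ge\psi_1(m)$.*

*Proof.* Since $1/F(x_l)-1=\int_{x_l}^{\bar x}F'/F^2\,dx$, we have
$$\sum_{x_l<\bar x}\nu_l\Big(\frac1{F(x_l)}-1\Big)=\int_0^{\bar x}\frac{R'F'}{F^2}\,dx. \tag{12}$$
Let $y=F'/F$, so that $\int_0^{\bar x}y\,dx=L$. Because $R'=(1-x)F'-F$, condition (11) becomes $\int_0^{\bar x}(1-x)y^2\,dx\le1+L$. The Cauchy–Schwarz inequality gives
$$L^2\le(1+L)\int_0^{\bar x}\frac{dx}{1-x}=(1+L)\ln\frac1{1-\bar x},$$
which is the claim. ∎

**Lemma 5.** *For every certificate and every $\lambda\ge1$,*
$$m+\lambda\int_0^{\bar x}(1-F)\,dx\ge g_2(\lambda).$$

*Proof.* **Case 1: $m\ge1/4$.** We show that $\int_0^{\bar x}(1-F)\,dx\ge\psi_2(m)$. On $[0,\bar x)$ define
$$s(x)=\sum_{x_l\le x}\nu_l,\qquad E(x)=1-\sum_{x_l\le x}\nu_l\Big(\frac1{F(x_l)}-1\Big)\ge0,$$
$$b=s+\frac{EF}{1-F},\qquad\zeta=\frac{F+b}{1+b}\in(0,1),\qquad\Lambda=-\ln\zeta .$$
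Thus $b(x)$ is the slope that $R$ would have if all remaining slack in (11) were spent at $x$.

At each $x_l$ the jumps of $s$ and $E$ cancel in $b$. Hence $b$ is continuous and nondecreasing, with $b(0)=m/(1-m)$. The function $b(1-F)/F=s(1/F-1)+E$ is continuous and nonincreasing. Therefore
$$\zeta=1-\frac{1-F}{1+b}\ \text{ is nondecreasing},\qquad\frac\zeta F=1+\frac{b(1-F)}{F(1+b)}\ \text{ is nonincreasing}.$$
Since $\zeta(0)=m(2-m)\ge7/16$, we have $F/\zeta\ge1/(2-m)\ge4/7$ and $\Lambda\le\ln(16/7)<6/7$ throughout. The inequality $\coth z\le1/z+z/3$, applied at $z=\Lambda/2$, now gives
$$\frac1{1-\zeta}-\frac1\Lambda\le\frac12+\frac\Lambda{12}\le\frac47\le\frac F\zeta. \tag{13}$$

Let $\Gamma(F,b)=1-F+(F+b)\ln\zeta$, and consider the continuous potential
$$Z(x)=\int_0^x(1-F(z))\,dz+(1-x)\,\Gamma(F(x),b(x)).$$
Substitution gives $Z(0)=\psi_2(m)$. The identity $(F+b)/(1-F)=\zeta/(1-\zeta)$ implies $0\le\Gamma\le1-F$. Hence $Z(x)\to\int_0^{\bar x}(1-F)\,dx$ as $x\to\bar x$.

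It remains to show that $Z$ is nondecreasing. Between the points $x_l$,
$$(1-x)F'=s+F,\qquad b'=\frac{EF'}{(1-F)^2},\qquad\partial_F\Gamma=-\Lambda,\qquad\partial_b\Gamma=-(\Lambda-1+\zeta).$$
Using $s\le b$, $\Lambda-1+\zeta\ge0$, and then (13), we obtain
$$Z'=\frac{E}{1-F}\Big[F\Lambda-\frac{s+F}{1-F}(\Lambda-1+\zeta)\Big]\ge\frac{E\zeta\Lambda}{1-F}\Big[\frac F\zeta-\frac1{1-\zeta}+\frac1\Lambda\Big]\ge0 .$$

**Case 2: $m<1/4$.** Let $\tau=1/(4m)>1$, and let $\tilde x<\bar x$ solve $\tau F(\tilde x)=1$. The function $\tau R$ is a certificate with initial value $1/4$, because its sum in (11) is $\sum_{x_l<\tilde x}\nu_l(1/F(x_l)-\tau)\le1$. We have
$$m+\lambda\int_0^{\bar x}(1-F)\,dx\ \ge\ m+\lambda\int_0^{\tilde x}(1-F)\,dx=\frac1\tau\Big[\frac14+\lambda\int_0^{\tilde x}(1-\tau F)\,dx\Big]+\Big(1-\frac1\tau\Big)\lambda\tilde x .$$
The bracket is at least $g_2(\lambda)$ by Case 1. Lemma 4 gives $\tilde x\ge\psi_1(1/4)>0.55$, while $\psi_2(1/4)<0.27$. Hence $\lambda\tilde x\ge1/4+\lambda\psi_2(1/4)\ge g_2(\lambda)$ as well. ∎

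### B. Trade-off between Data and Budget

**Lemma 6.** *For $i\in\{1,2\}$, $n\in(0,I]$, and $\lambda\ge1$, some $\mu\in\mathcal M(n)$ and $\Pi\ge0$ satisfy (8) and*
$$\sum_j\mu_jq_j\ge g_i(\lambda)\,n,\qquad\Pi+\sum_j\mu_j\theta_jq_j\le\lambda C_i(n).$$

*Proof.* Dividing all masses and $\Pi$ by $n$, we may assume $n=1$. Maximize $\sum_j\mu_jq_j$ subject to the other stated conditions. This linear program is feasible and bounded. By duality, its value is the minimum of $m+\eta\lambda C_i(1)$ over $m,\eta,a_l\ge0$ with
$$m+\sum_{l<k}a_l(\theta_j-\theta_l)^+\ge(1-\eta\theta_j)q_j\quad(j\le k),\qquad\sum_{l<k}a_l\Big(\frac1{q_l}-1\Big)\le\eta. \tag{14}$$

We show that every solution of (14) has value at least $g_i(\lambda)$. This is clear if $m\ge1$. If $\eta=0$, then all $a_l=0$ and $m\ge q_k=1$. Increasing $m$ preserves (14), so the case $m=0$ follows by a limit. We may thus assume $0<m<1$ and $\eta>0$.

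Put $x_j=\eta\theta_j$ and $\nu_l=a_l/\eta$, and form $R$ and $F$ as in Definition 2. The first constraints in (14) say that $F(x_j)\ge q_j$ whenever $x_j<1$. The last constraint then shows that $R$ is a certificate.

Since $q_k=1$, we have $\eta C_1(1)=x_k\ge\bar x$. Lemma 4 settles the case $i=1$.

For $i=2$, let $F_0(x)$ be the mass of $q\in(0,1]$ with $\eta\theta(q)\le x$. Since $F$ is increasing, $F_0\le F$ on $[0,1)$. Thus
$$\eta C_2(1)=\int_0^\infty(1-F_0)\,dx\ge\int_0^{\bar x}(1-F)\,dx,$$
and Lemma 5 applies. ∎

**Theorem 2.** *Let $i\in\{1,2\}$ and $\lambda\ge1$.*

*(a) In every instance, for every outcome $(B^0,P^0)$ of Benchmark $i$ with $B^0>0$, some attainable pair has $B\ge g_i(\lambda)B^0$ and $P\le\lambda P^0$.*

*(b) Fix any network, $m\in(0,1)$, and $\epsilon>0$. There are a user population and an outcome $(1,P^0)$ of Benchmark $i$, with $P^0>0$, such that every attainable pair satisfies*
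$$B\le m+(1+\epsilon)\,\psi_i(m)\,P/P^0 .$$

*Hence $g_i(\lambda)$ cannot be increased on any network.*

*Proof.* (a) For $i=2$, apply Lemma 6 with $n=B^0$. Lemma 3 and Theorem 1 give an attainable pair with the required data and $P\le n\kappa(n)+\lambda C_2(n)\le\lambda P^0$.

For $i=1$, Lemma 1 gives $n$ and $\mu^0\in\mathcal M(n)$ with
$$B^0=\sum_j\mu_j^0q_j,\qquad P^0\ge n\kappa(n)+\sum_j\mu_j^0\theta_jq_j .$$
For each $j\le k$, take $(\mu^j,\Pi^j)$ from Lemma 6 at participation level $q_j$. This pair also satisfies (8) at level $n$. Indeed, for types below $j$ the right side of (8) weakly increases, and for the other types the left side is zero.

By linearity, $(\mu,\Pi)=\sum_j\mu_j^0(\mu^j,\Pi^j)$ satisfies (8), and $\mu\in\mathcal M(n)$. Lemma 3 and Theorem 1 yield $B\ge g_1(\lambda)B^0$ and
$$P\le n\kappa(n)+\lambda\sum_j\mu_j^0\theta_jq_j\le\lambda P^0 .$$

(b) Take the smooth, convex, increasing function
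$$R(x)=m(1-x)^{-1/L}\quad(i=1),\qquad R(x)=m+\frac{m}{1-m}\,x\quad(i=2).$$
Let $F=R/(1-x)$ and $F(\bar x)=1$. For $i=1$ we have $\bar x=\psi_1(m)$. For $i=2$ we have $\bar x=(1-m)^2$ and $\int_0^{\bar x}(1-F)\,dx=\psi_2(m)$. In both cases direct integration gives $\int_0^{\bar x}R'F'/F^2\,dx=1$.

Let $0=x_1<\dots<x_J=\bar x$ be equally spaced, and let $\Theta>0$. Define the population by $\theta_j=\Theta x_j$ and $N_j=F(x_j)$, so that $I=1$. The piecewise linear interpolant of $R$ on this grid has the form $R_J(x)=m+\sum_{l<J}\nu_l(x-x_l)^+$ with $\nu_l\ge0$. As in (12),
$$S_J:=\sum_{l<J}\nu_l\Big(\frac1{N_l}-1\Big)=\int_0^{\bar x}\frac{R_J'F'}{F^2}\,dx\longrightarrow1\qquad(J\to\infty).$$

Consider an attainable pair with $B>0$. Take its triple $(n,c,\mu)$ from Theorem 1 and put $\Pi=nc\le P$. Lemma 3 and $n\le1$ give $V_\mu(\theta_l)\le\Pi(1/N_l-1)$ for every $l$. Since $(1-x_j)q_j\le R_J(x_j)$ and $\sum_j\mu_j\le1$,
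$$B-\frac P\Theta\le\sum_j\mu_jR_J(x_j)-\frac\Pi\Theta\le m+\sum_l\nu_l\frac{V_\mu(\theta_l)}\Theta-\frac\Pi\Theta\le m+(S_J-1)\frac\Pi\Theta. \tag{15}$$
Hence $B\le m+\max\{1,S_J\}\,P/\Theta$.

By (3), Benchmark $i$ has an outcome $(1,P^0)$ with $P^0=\kappa(1)+C_i(1)$. As $J,\Theta\to\infty$, we have $P^0/\Theta\to\psi_i(m)$. Taking both large enough proves (b). ∎

The hard populations contain a share $m$ of users with zero cost. The other costs are spread so that, in the limit, each further unit of data costs the server at least $\Theta$, whichever menu it uses.

### C. Server's Cost and Social Cost

**Theorem 3.** *In every instance, $W^*\le\rho_1W_1$ and $W^*\le\rho_2W_2$. On every fixed network, the supremum of $W^*/W_i$ over user populations and weights $\xi$ equals $\rho_i$.*

*Proof.* Write $\rho=\rho_i$. Theorem 2(a) with $\lambda=\rho$ gives $B^{-1/2}\le\rho\,(B^0)^{-1/2}$ and $P\le\rho P^0$. This proves the upper bounds.

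For tightness, let $m$ attain the minimum in (10) at $\lambda=\rho$, and write $\psi=\psi_i(m)$. Then $m+\rho\psi=\rho^{-2}$. Take the population of Theorem 2(b), and choose $\xi$ so that $\xi P^0=\sigma:=\psi\rho^3/2$. Thus $W_i\le1+\sigma$. Substituting $z=(1+\epsilon)P/P^0$ gives
$$(1+\epsilon)W^*\ge\min_{z\ge0}\big\{(m+\psi z)^{-1/2}+\sigma z\big\}=\rho(1+\sigma),$$
because the convex function in braces is stationary at $z=\rho$. Let $\epsilon\to0$. ∎

Theorem 3 shows that a leading server has little to gain from marginal-cost regulation. Such regulation lowers its cost by at most the fraction $1-1/\rho_1\approx11.8\%$.

The theorem also bounds the loss of the whole system. Define the *social cost* as $B^{-1/2}$ plus $\xi$ times the sum of all training costs and $\sum_tK_t(n_t)$. Its minimum over all allocations, with no incentive constraints, is
$$\mathrm{OPT}=\min_{0<n\le I}\Big\{n^{-1/2}+\xi\int_0^n\big(\theta(q)+\kappa(q)\big)\,dq\Big\}.$$

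**Corollary 1.** *The equilibrium social cost is at most $\dfrac{\rho_1}{\ln(9/4)}\,\mathrm{OPT}\approx1.399\,\mathrm{OPT}$.*

*Proof.* Rewards cover the training costs plus $nc$, and $nc\ge K(n)=\sum_tK_t(n_t)$ by Lemma 2. So the social cost is at most $W^*\le\rho_1W_1$.

It remains to show that $\mathrm{OPT}\ge W_1\ln(9/4)$. Let $n$ attain $\mathrm{OPT}$, and put $z=W_1\sqrt n$. If $z\le1$, then $\mathrm{OPT}\ge W_1$. Otherwise, (3) gives $\xi(\theta(q)+\kappa(q))\ge(W_1-q^{-1/2})/q$ for every $q\le n$. Integrating from $W_1^{-2}$ to $n$ yields
$$\mathrm{OPT}\ge W_1\Big(\frac3z+2\ln z-2\Big)\ge W_1\ln\frac94,$$
where the middle expression is smallest at $z=3/2$. ∎

We do not claim that this last constant is tight.

## V. Linear Value of Data and Restricted Contracts

In the *linear case*, $\beta=\gamma=0$ and the server maximizes the surplus $B-P$. Assume $\theta_1<1$. By Lemma 1 and (3), its optimal surplus in Benchmark 1 is $G=\max_j(1-\theta_j)N_j$.

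**Proposition 1.** *In the linear case, some attainable pair has $B-P\ge G/e$. The constant $1/e$ is best possible.*

*Proof.* Let $k$ attain $G$, and scale the masses so that $n=N_k=1$. Maximize $\sum_j\mu_j(1-\theta_j)q_j-\Pi$ over $\mu\in\mathcal M(1)$ and $\Pi\ge0$ subject to (8). By Lemma 3, the optimal value is an attainable surplus.

The dual minimizes $m$ subject to (14) with $\eta=1$. If $m\ge1$, then $m\ge G$. If $0<m<1$, the proof of Lemma 6 gives $\theta_k\ge\psi_1(m)$, so
$$G=1-\theta_k\le e^{-L^2/(1+L)}=m\,e^{L/(1+L)}\le e\,m .$$
The case $m=0$ again follows by a limit.

For tightness, use the population of Theorem 2(b) with $i=1$ and $\Theta=1$. An attainable pair with positive surplus has $\Pi\le P\le1$, so (15) gives $B-P\le m+|S_J-1|$. Meanwhile $G\ge1-\bar x=me^{L/(1+L)}$. Let $J\to\infty$ and then $m\to0$. ∎

**Proposition 2.** *(a) If contracts must have $N=I$, the cost ratios of Theorem 3 are unbounded, even with two types and one slot.*

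*(b) In the linear case, contracts with one item and an enrollment limit guarantee no positive share of $G$.*

*Proof.* (a) Let $0<\epsilon\le1/2$. Take one slot with $\beta=0$, $\gamma=\epsilon^5$, and $h=1/(2\gamma)$, so that $K(q)=q+\gamma q^2$. Let $(\theta_1,\theta_2)=(0,1)$, $(N_1,N_2)=(\epsilon,1/\epsilon)$, and $\xi=1$. Using $n=1$ in (3) gives $W_2\le W_1\le4$. Consider any menu with $N=I$ and any optimal response with participation $n$.

- If $n\le\epsilon$, then $B\le\epsilon$.
- If $n=I$, then $P\ge K(I)\ge1/\epsilon$.
- Otherwise $n$ is an interior maximizer of $\pi$, so $u(1)=\kappa(n)$ and $\pi(n)=\gamma n^2\le\epsilon^3$. If type-2 participants supply $d_2$ on average, then $\pi(\epsilon)\ge\epsilon(\kappa(n)+d_2)-K(\epsilon)\ge\epsilon d_2$. Hence $d_2\le\epsilon^2$ and $B\le2\epsilon$.

In every case the server's cost is at least $(2\epsilon)^{-1/2}$.

(b) Take $N_j=3^j$ and $\theta_j=1-j3^{-j}$ for $j=1,\dots,J$, so that $G=J$. An item $(d,r)$ earns the server $a=d-r$ per participant, and we may assume $a>0$. Suppose the operator chooses $n\in(N_{k-1},N_k]$. Then $u(\theta_k)\ge0$ and
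$$d(k-1)-aN_{k-1}=\pi(N_{k-1})\le\pi(n)\le N_ku(\theta_k)=dk-aN_k .$$
Thus $a(N_k-N_{k-1})\le1$, and the surplus is $an\le3/2$. Let $J\to\infty$. ∎

The two features of the contract guard against opposite deviations. The menu keeps the operator from excluding too many users. The enrollment limit keeps it from admitting too many once the server has conceded a markup.

## VI. Conclusion

We solved the game in which a federated learning server commits to a menu and an enrollment limit before an uncapped operator sets its prices. For a continuum of users with a known type distribution and ties broken in the server's favor, the exact worst-case cost ratios are $\rho_1\approx1.134$ against marginal-cost pricing and $\rho_2\approx1.331$ against marginal-cost pricing with observable types. Neither constant depends on congestion or background traffic. The analysis does not cover finitely many users, binding price caps, or an unknown type distribution.

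## References

[1] N. Ding, L. Gao, and J. Huang, "Joint participation incentive and network pricing design for federated learning," in *Proc. IEEE INFOCOM*, 2023. arXiv:2309.16712.

[2] N. Ding, L. Gao, and J. Huang, "Incentive mechanism design for federated learning with dynamic network pricing," *IEEE Transactions on Mobile Computing*, 2025.

[3] J. J. Spengler, "Vertical integration and antitrust policy," *Journal of Political Economy*, vol. 58, 1950.

[4] M. Babaioff, L. Blumrosen, and N. Nisan, "Selling complementary goods: Dynamics, efficiency and revenue," arXiv:1706.00219, 2017.

[5] T. Bai, Y. Feng, Y. Liu, M. Ma, and M. Xiao, "Contracting with a mechanism designer," arXiv:2507.12054, 2025.

[6] G. Aggarwal, K. Bhawalkar, G. Guruganesh, and A. Perlroth, "Maximizing revenue in the presence of intermediaries," arXiv:2111.10472, 2021.

[7] Y. Singer, "Budget feasible mechanisms," in *Proc. IEEE FOCS*, 2010.

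[8] N. Anari, G. Goel, and A. Nikzad, "Mechanism design for crowdsourcing: An optimal 1−1/e competitive budget-feasible mechanism for large markets," in *Proc. IEEE FOCS*, 2014. arXiv:1405.2452.

[9] A.-K. Roesler and B. Szentes, "Buyer-optimal learning and monopoly pricing," *American Economic Review*, vol. 107, 2017.

[10] D. Condorelli and B. Szentes, "Information design in the holdup problem," *Journal of Political Economy*, vol. 128, 2020.

[11] B. Lucier and R. R. Saxena, "Approximately optimal mechanism design for competing sellers," arXiv:2505.19453, 2025.

[12] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, vol. 6, 1981.

[13] M. Beckmann, C. B. McGuire, and C. B. Winsten, *Studies in the Economics of Transportation*. Yale University Press, 1956.
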